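\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks[4]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}

\title{\LARGE \bf A Hartree Bound on the Value of Communication
in Networks of Controlled Brownian Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In memory-limited decentralized stochastic control (ML-DSC), an agent may communicate by pushing the noisy memory of another agent. We ask how much this communication can be worth. We consider memories with independent initial values and independent unit noises, driven only by additive controls with quadratic prices, under a long-run average cost. Suppose that each agent pays unit price on its own memory and that the reciprocal prices acting on each memory sum to $S$. If the memories are shared, the optimal cost is the ground-state energy of a Schr\"odinger operator. We prove that the decentralized cost is at least the Hartree energy of the same operator, even for nonlinear and history-dependent controls. Equivalently, communication never achieves more than silence does at an $S$ times lower price. For $N$ fully connected agents with unit prices, $S=N$, and this order cannot be improved. We also determine, within the factor $S$, the power needed to sustain any joint law of the memories. The proofs rest on an exact decomposition of the controlled law into product laws with bounded mean Fisher information.
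\end{abstract}

\section{INTRODUCTION}
In a multi-agent system, an input applied to another agent both moves that agent and informs it. This double role makes decentralized control difficult, and it allows nonlinear controls to beat linear ones even in Linear-Quadratic-Gaussian (LQG) problems \cite{Wit}.

Tottori and Kobayashi \cite{TK} introduced memory-limited decentralized stochastic control (ML-DSC), where each agent acts on the basis of its own finite-dimensional memory. They compared it with memory-limited partially observable stochastic control (ML-POSC) \cite{TK2}, where the memories are shared. In their numerical example, each of two agents can push the memory of the other. They interpret the computed gains as a compromise between borrowing the partner's control and estimating the partner's memory.

This example raises a question: how much of the benefit of shared memory can the agents recover by pushing each other's memories? The optimality equations of \cite{TK} do not settle it, because an answer requires a lower bound that holds for every signaling scheme.

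We answer the question for networks of memories driven only by independent noises and by additive controls with quadratic prices. In the regular networks defined below, the long-run cost of ML-POSC is a ground-state energy. Restricting its variational formula to product laws gives the Hartree energy, which normally serves as an upper approximation of the centralized problem. We show that it is a \emph{lower} bound for the decentralized problem, although communication makes the memories dependent. Thus no protocol outperforms the arrangement in which all actuators of a memory are handed to its owner and nobody communicates.

The closest earlier results are those of Lacker, Mukherjee, and Yeung \cite{LMY} and Jackson and Lacker \cite{JL}. They express distributed control as an optimization over product laws and, under convexity or smallness assumptions, bound its gap from centralized control. There, each agent moves only its own state, so the states are independent. Section 1.4 of \cite{JL} notes that the method relies on this independence and that coupled states are more challenging. Our bound allows coupling through the controls and requires no convexity. Constant-factor bounds in the presence of signaling are known for variants of Witsenhausen's problem \cite{GS} and for scalar LQG plants with two controllers \cite{PS}. Our dynamics are different, and we allow any number of agents, any memory dimensions, and nonquadratic state costs.

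Several ingredients are borrowed. The relations among centralized control, ground states, and Fisher information are classical \cite{Hol,BR}. Conditioning on public messages is standard in communication complexity, where it preserves independence \cite{KN}, and in team theory \cite{NMT}. An interaction is represented by a noisy classical channel in \cite{KTM}. Eldan \cite{Eld} uses Gaussian observations to decompose a measure at a small entropy cost, and entropy balances with information flow appear in \cite{AJM}. Our step is to divide the existing noise of each memory among its links so that the resulting conditional Fisher information is bounded by the energy that its owner spends.

Sec.~\ref{sec:review} recalls ML-DSC, and Sec.~\ref{sec:model} defines the networks. Sec.~\ref{sec:main} gives the decomposition and the cost bounds. Sec.~\ref{sec:lqg} treats quadratic costs. Sec.~\ref{sec:nonlqg} solves a nonlinear problem exactly and examines sharpness. Sec.~\ref{sec:conc} discusses what remains open, and the Appendix contains the proofs.

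\section{REVIEW OF MEMORY-LIMITED DECENTRALIZED STOCHASTIC CONTROL}\label{sec:review}
In the general formulation of \cite{TK}, the extended state $s_t=(x_t,z_t^1,\dots,z_t^N)$ collects a plant and $N$ memories and obeys a controlled stochastic differential equation (SDE). The agents minimize a common expected cost, which may depend on the whole extended state. The control of agent $i$ is a function of $(t,z_t^i)$ in ML-DSC and of $(t,z_t^1,\dots,z_t^N)$ in ML-POSC.

The numerical example of \cite{TK} is
\begin{align}
dx_t&=(x_t+u_t^1+u_t^2)dt+d\omega_t,\nonumber\\
dz_t^1&=(x_t+v_t^1+c_t^2)dt+d\nu_t^1,\label{eq:example}\\
dz_t^2&=(x_t+v_t^2+c_t^1)dt+d\nu_t^2.\nonumber
\end{align}
Agent $i$ chooses $(u^i,v^i,c^i)$ and pays the sum of their squares. The input $c^i$ is the communication. We use two features of (\ref{eq:example}): each block has its own noise, and each drift is a sum of terms that depend on a single block.

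\section{NETWORKS OF CONTROLLED MEMORIES}\label{sec:model}
\subsection{Problem formulation}
Let $s=(s^1,\dots,s^N)\in\R^d$ with $s^j\in\R^{d_j}$. A network is a set of directed links $(i,j)$ that contains every $(j,j)$. All sums of doubly indexed quantities run over links. The blocks obey
\begin{align}
ds_t^j=\sum_i u_t^{ij}\,dt+d\omega_t^j,\label{eq:sde}
\end{align}
where the $\omega^j$ are independent standard Wiener processes. The initial law is $\bigotimes_jp_0^j$, and each $p_0^j$ has a finite second moment and a finite differential entropy $h(p_0^j)$.

We compare four classes of measurable controls.
\begin{itemize}
\item DSC: $u_t^{ij}=u^{ij}(t,s^i_{0:t})$ is a progressively measurable function of the past of block $i$.
\item ML-DSC: $u_t^{ij}=u^{ij}(t,s_t^i)$.
\item Silent: ML-DSC with $u^{ij}=0$ for $i\ne j$.
\item ML-POSC: $u_t^{ij}=u^{ij}(t,s_t)$.
\end{itemize}
A control on $[0,T]$ is admissible if it comes with a weak solution of (\ref{eq:sde}) such that, for every link,
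\begin{align}
e_{ij}:=\E\int_0^T|u_t^{ij}|^2dt<\infty.\nonumber
\end{align}
We consider only admissible controls. We write $p_t$ for the law of $s_t$ and $\bar p_T:=T^{-1}\int_0^Tp_t\,dt$.

Each link has a price $r_{ij}\in(0,\infty)$. The energy and the objective function are
\begin{align}
\En:=\sum_{i,j}r_{ij}e_{ij},\qquad
J_T:=\E\int_0^Tf(s_t)dt+\En.\nonumber
\end{align}
Throughout, $f$ is continuous and satisfies $-C\le f(s)\le C(1+|s|^2)$ for some $C$. The optimal long-run cost is
\begin{align}
\lambda:=\liminf_{T\to\infty}\frac1T\inf_uJ_T.\nonumber
\end{align}
For the four classes, it is denoted by $\lambda_{\rm DSC}$, $\lambda_{\rm ML}$, $\lambda_{\rm sil}$, and $\lambda_{\rm POSC}$.

We call the network \emph{regular with strength $S$} if
\begin{align}
r_{jj}=1,\qquad\sum_i\frac1{r_{ij}}=S\qquad\text{for all }j.\nonumber
\end{align}
The complete network with unit prices has $S=N$. The memories in (\ref{eq:example}), with the plant removed, form such a network with $S=2$.

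\subsection{Static variational problems}
For a probability law $p$ on $\R^d$, the Fisher information of block $j$ is
\begin{align}
I_j(p):=\sup_{\varphi}\int\left(2\,{\rm div}_j\varphi-|\varphi|^2\right)dp,\label{eq:fisher}
\end{align}
where $\varphi\in C_c^\infty(\R^d;\R^{d_j})$. Let $I:=\sum_jI_j$. These functionals are convex and weakly lower semicontinuous. The value $I(p)$ is finite exactly when $p$ has a density with $\sqrt p\in H^1$, and then $I(p)=\int|\nabla p|^2/p$. A \emph{product law} is a law $q=\bigotimes_jq^j$. It satisfies $I_j(q)=I(q^j)$.

For $\kappa>0$ and $\kappa_1,\dots,\kappa_N>0$, define
\begin{align}
G(\kappa)&:=\inf_p\Big[\int f\,dp+\kappa I(p)\Big],\nonumber\\
H(\kappa_1,\dots,\kappa_N)&:=\inf_{q}\Big[\int f\,dq+\sum_j\kappa_jI(q^j)\Big],\nonumber
\end{align}
where $p$ ranges over all laws and $q$ over product laws. We abbreviate $H(\kappa,\dots,\kappa)$ to $H(\kappa)$. Substituting $p=\psi^2$ shows that $G(\kappa)$ is the bottom of the spectrum of $-4\kappa\Delta+f$. The number $H(\kappa)$ is the Hartree energy of this operator.

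\section{PRODUCT DECOMPOSITION APPROACH}\label{sec:main}
\subsection{Derivation of product decomposition}
Any law is a mixture of product laws, since point masses are products. The following theorem shows that a law produced by decentralized control is a mixture of product laws whose Fisher information is controlled.

\begin{theo}\label{th:dec}
Choose $\alpha_{ij}>0$ on the links such that $\sigma_j:=1-\sum_i\alpha_{ij}>0$ for all $j$. For every DSC control on $[0,T]$, there is a random product law $q$ with $\E q=\bar p_T$ such that, for all $j$,
\begin{align}
T\sigma_j\,\E I(q^j)\le\sum_k\frac{e_{jk}}{\alpha_{jk}}+2L_j,\label{eq:dec}
\end{align}
where
\begin{align}
L_j&:=\frac{d_j}2\log\frac{2\pi\ee M_j}{d_j}-h(p_0^j),\nonumber\\
M_j&:=3\E|s_0^j|^2+3d_jT+3NT\sum_ie_{ij}.\nonumber
\end{align}
\end{theo}
\begin{proof}
See Appendix B.
\end{proof}

The number $\alpha_{ij}$ is the share of the noise of block $j$ assigned to the link $(i,j)$. An observer who reads every link between distinct agents, with its share of noise, sees independent blocks. For this observer, an incoming control is part of a known translation and does not change the entropy of the receiver. A control can lower only the entropy of the agent who applies it. Meanwhile, the unassigned noise $\sigma_j$ raises the entropy at a rate proportional to the Fisher information.

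Theorem~\ref{th:dec} involves no prices and no optimization, so some drifts may be prescribed. In particular, it applies to the whole system (\ref{eq:example}) with the plant as a third block. The cost bounds below concern (\ref{eq:sde}) with every drift chosen and paid for.

\subsection{Derivation of Hartree bound}
Take weights $\mu_j>0$ such that
\begin{align}
\kappa_j:=\mu_j\Big(1-\sum_i\frac{\mu_i}{r_{ij}}\Big)>0\quad\text{for all }j.\label{eq:kappa}
\end{align}
Set $\alpha_{ij}=\mu_i/r_{ij}$, multiply (\ref{eq:dec}) by $\mu_j$, and sum over $j$. This gives
\begin{align}
T\sum_j\kappa_j\E I(q^j)\le\En+2\sum_j\mu_jL_j.\label{eq:weighted}
\end{align}
The last term is $O(\log T)$ when $\En=O(T)$.

\begin{theo}\label{th:hartree}
For any network and any weights satisfying (\ref{eq:kappa}), the infimum over DSC controls obeys
\begin{align}
\inf_uJ_T\ge T\,H(\kappa_1,\dots,\kappa_N)-O(\log T)\nonumber
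\end{align}
as $T\to\infty$. In particular, $\lambda_{\rm DSC}\ge H(\kappa_1,\dots,\kappa_N)$.
\end{theo}
\begin{proof}
See Appendix C.
\end{proof}

\subsection{Comparison with shared memory and silent control}
\begin{theo}\label{th:compare}
In a regular network with strength $S$,
\begin{align}
\lambda_{\rm POSC}=G\Big(\frac1{4S}\Big),\qquad
\lambda_{\rm sil}=H\Big(\frac14\Big),\label{eq:ends}
\end{align}
and
\begin{align}
H\Big(\frac1{4S}\Big)\le\lambda_{\rm DSC}\le\lambda_{\rm ML}\le H\Big(\frac14\Big).\label{eq:sandwich}
\end{align}
If all prices are at least $1/2$, then also
\begin{align}
\lambda_{\rm DSC}\ge G(1/4).\label{eq:noborrow}
\end{align}
If, in addition, $f(s)=\sum_jf_j(s^j)$, then $\lambda_{\rm DSC}=\lambda_{\rm sil}$.
\end{theo}
\begin{proof}
See Appendix D.
\end{proof}

The identities (\ref{eq:ends}) are of the known types discussed in the Introduction. The new statements are the two lower bounds for $\lambda_{\rm DSC}$.

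Shared memory has two advantages over silence. It allows the agents to divide each push among several actuators, which lowers the price from $1$ to $1/S$. This is the borrowing of control discussed in \cite{TK}. It also allows arbitrary dependence among the memories, which replaces $H$ by $G$. By (\ref{eq:sandwich}), communication is never worth more than the first advantage alone. By (\ref{eq:noborrow}), at prices of at least $1/2$, it is also never worth more than the second alone.

We next compare the laws that the agents can sustain. The \emph{holding power} $P(p)$ is the infimum of $\liminf_n\En_n/T_n$ over all sequences of controls with horizons $T_n\to\infty$ and $\bar p_{T_n}\to p$ weakly. Define
\begin{align}
W(p):=\inf\{\E I(q):\ \E q=p\},\nonumber
\end{align}
where $q$ ranges over random product laws. This construction follows that of Wyner's common information \cite{Wyn}, with Fisher information in place of negative entropy. Convexity gives $W\ge I$.

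\begin{theo}\label{th:power}
In a regular network with strength $S$, every law $p$ satisfies $P_{\rm POSC}(p)=I(p)/(4S)$ and
\begin{align}
\frac{W(p)}{4S}\le P_{\rm DSC}(p)\le P_{\rm ML}(p)\le\frac{W(p)}4.\label{eq:power}
\end{align}
If $P_{\rm DSC}(p)<\infty$ and $i\ne j$, the distributional derivative $\nabla_i\nabla_jp$ is an integrable function, and
\begin{align}
\int|\nabla_i\nabla_jp|\,ds\le2S\,P_{\rm DSC}(p),\label{eq:mixed}
\end{align}
where $|\cdot|$ is the Frobenius norm.
\end{theo}
\begin{proof}
See Appendix E.
\end{proof}

Hence decentralization imposes a constraint on second derivatives that shared memory does not. For two scalar memories, consider
\begin{align}
p(s)\propto\exp\left(-|s|^2/2-|s^1-s^2|\right).\nonumber
\end{align}
Its Fisher information is finite, so ML-POSC sustains it with finite power. However, $\partial_2p$ jumps across the diagonal, so $\partial_1\partial_2p$ has a singular part. Therefore $P_{\rm DSC}(p)=\infty$, however small the positive price of communication is.

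\section{LINEAR-QUADRATIC-GAUSSIAN PROBLEM}\label{sec:lqg}
For a quadratic cost, the bounds are explicit.

\begin{theo}\label{th:lqg}
Consider a regular network with strength $S$ and $f(s)=s^TQs$, where $Q\succ O$ has diagonal blocks $Q_{jj}$. Let $\Lambda:=\sum_j\tr(Q_{jj}^{1/2})$. Then
\begin{align}
\lambda_{\rm POSC}=\frac{\tr(Q^{1/2})}{\sqrt S},\qquad
\frac\Lambda{\sqrt S}\le\lambda_{\rm DSC}\le\Lambda.\nonumber
\end{align}
The silent linear control $u^{jj}=-Q_{jj}^{1/2}s^j$ has long-run cost $\Lambda$.
\end{theo}
\begin{proof}
See Appendix F.
\end{proof}

The decentralized Riccati equation of \cite{TK} produces controls that are affine in the memory. In the present networks, Theorem~\ref{th:lqg} shows that the best control of this form is within a factor $\sqrt S$ of the best nonlinear history-dependent control. For two agents with unit prices, the factor is $\sqrt2$, regardless of $Q$ and the memory dimensions.

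\section{NON-LQG PROBLEMS}\label{sec:nonlqg}
For scalar memories $s^1,\dots,s^n$, regarded as phases, let
\begin{align}
Z_n(s):=\frac1{\sqrt n}\sum_{j=1}^n\ee^{\ii s^j}.\nonumber
\end{align}

\subsection{Exact solution of desynchronization problem}
The cost $|Z_N|^2$ penalizes the alignment of the phases. With shared memory, the agents can counteract its random fluctuations. Up to an explicit weight, no decentralized protocol can do so profitably.

\begin{theo}\label{th:desync}
Consider a regular network of $N\ge2$ scalar memories with strength $S$. Let $f=\gamma|Z_N|^2$ with $0<\gamma\le N/(2S)$. Then
\begin{align}
\lambda_{\rm POSC}<\lambda_{\rm DSC}=\lambda_{\rm ML}=\gamma,\nonumber
\end{align}
and $u=0$ attains the decentralized optimum. For $\gamma=N/(2S)$, the ratio $\lambda_{\rm POSC}/\lambda_{\rm DSC}$ tends to zero as $N\to\infty$, uniformly over regular networks.
\end{theo}
\begin{proof}
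See Appendix G.
\end{proof}

\subsection{Sharpness of Hartree bound}
In the next problem, many agents send weak signals to one hub, where the signals add up. Here communication is about as valuable as Theorem~\ref{th:hartree} permits.

\begin{theo}\label{th:sharp}
Let $N=n+1$, $d_1=\dots=d_n=1$, and $d_N=2$. Suppose that the links $(j,N)$, $j\le n$, are present with unit prices, and let $r:=r_{NN}$. If, for some $k>0$,
\begin{align}
\kappa>\frac{1+k^2}n\Big(1+\frac{r(1+k^2)}{2k^2}\Big),\label{eq:sharp}
\end{align}
then there is a smooth cost $f$ such that, for every $\kappa_N>0$,
\begin{align}
\lambda_{\rm ML}<0\le H(\kappa,\dots,\kappa,\kappa_N).\nonumber
\end{align}
\end{theo}
\begin{proof}
See Appendix H.
\end{proof}

On the complete network with unit prices, the bound $\lambda_{\rm DSC}\ge H(\kappa)$ holds for all $f$ when $\kappa=1/(4N)$. Taking $k=r=1$ shows that it fails for some $f$ when $\kappa>4/(N-1)$. Thus the order $N$ of the price factor is optimal.

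Now keep only the self-links and the links to the hub, with $n\ge2$ and $r_{jj}=1$ for $j\le n$. Choosing $\mu_1=\dots=\mu_n<1/n$ and a small $\mu_N$, Theorem~\ref{th:hartree} allows every coefficient $\kappa\in(0,(1-1/n)/n)$ for the $n$ senders. By Theorem~\ref{th:sharp}, every $\kappa>1/n$ fails once $r$ is small enough. Therefore the coefficients (\ref{eq:kappa}) cannot be multiplied by any universal constant greater than one.

\section{CONCLUSION}\label{sec:conc}
We showed that decentralized additive control of Brownian memories produces mixtures of product laws whose mean Fisher information is bounded in terms of the control energy. In regular networks, this places the optimal long-run cost between two Hartree energies and determines the holding power of every law within the factor $S$. The lower bounds allow each agent to recall the whole past of its memory, while the upper bounds use silent memory-limited controls.

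Two questions remain open. We do not know the best price factor for two agents with unit prices, for which our bound is $2$. Also, although the decomposition applies to systems with a plant, our cost bounds do not determine the optimal cost of (\ref{eq:example}), whose uncontrolled drift is unstable.

\section*{APPENDIX}
\subsection{Auxiliary lemmas}
\begin{lemm}\label{le:compact}
Let $q_n$ be random product laws with $\E q_n\to p$ weakly. There is a random product law $q$ with $\E q=p$ such that, along a subsequence, $\E I(q^j)\le\liminf_n\E I(q_n^j)$ for all $j$.
\end{lemm}
\begin{proof}
Given $\epsilon>0$, choose compact sets $K_l$ with $\sup_n\E q_n(K_l^c)\le\epsilon4^{-l}$. By Markov's inequality, with probability at least $1-\epsilon$, we have $q_n(K_l^c)\le2^{-l}$ for all $l\ge1$. By Prokhorov's theorem, a subsequence of $q_n$ converges in distribution to a random law $q$. Bounded continuous test functions give $\E q=p$. The product laws form a weakly closed set, so $q$ is a product almost surely. The inequalities follow because $I$ is nonnegative and lower semicontinuous.
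\end{proof}

We call a DSC control \emph{simple} if, on a uniform grid $t_m=m\delta$ of $[0,T]$, each $u^{ij}$ is equal on $(t_m,t_{m+1}]$ to a bounded measurable function $U_m^{ij}$ of $s^i_{0:t_m}$. For such a control, (\ref{eq:sde}) is solved uniquely by recursion.

\begin{lemm}\label{le:simple}
For every DSC control, there are simple controls on the same network whose path laws converge to its path law in total variation and whose energies satisfy $\limsup_ne_{ij}^{(n)}\le e_{ij}$.
\end{lemm}
\begin{proof}
Let $\mathbb P$ be the given path law and $\mathbb P_0$ the uncontrolled one. We use the following fact \cite[Ch.~7]{LS}. If a weak solution of $ds=b(t,s_{0:t})dt+d\omega$ satisfies $\int_0^T|b|^2dt<\infty$ almost surely, its law is absolutely continuous with respect to $\mathbb P_0$. On the paths where this integral is finite, the density is
\begin{align}
\exp\Big(\int_0^Tb\cdot ds-\frac12\int_0^T|b|^2dt\Big),\label{eq:girsanov}
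\end{align}
with the stochastic integral defined by localization.

First, multiply $u_t^{ij}$ by the indicator of $\{\int_0^t\sum_k|u_\tau^{ik}|^2d\tau<n\}$. The result is a DSC control for which $\int_0^T\sum_k|u^{ik}|^2dt\le n$ on every path. Girsanov's theorem gives a weak solution with law $\mathbb P_n$. Let $A_n$ be the set of paths on which the original control has $\int_0^T\sum_k|u^{ik}|^2dt<n$ for all $i$. The two drifts agree on $A_n$, so by (\ref{eq:girsanov}) the two laws agree there. Hence $\mathbb P_n(A_n^c)=\mathbb P(A_n^c)$ and
\begin{align}
e_{ij}^{(n)}\le e_{ij}+n\mathbb P(A_n^c).\nonumber
\end{align}
Finite expected energy gives $n\mathbb P(A_n^c)\to0$. It therefore suffices to treat controls whose $L^2(0,T)$ norm is bounded uniformly over paths.

For such a control, put $U_0^{ij}=0$. For $m\ge1$, let $U_m^{ij}$ be the projection of $\delta^{-1}\int_{t_{m-1}}^{t_m}u_t^{ij}dt$ onto the ball of radius $1/\delta$ about zero. On every path, this operation does not increase the $L^2(0,T)$ norm, and its result converges to $u^{ij}$ in that norm as $\delta\to0$. By dominated convergence and the It\^o isometry, the densities (\ref{eq:girsanov}) converge in $\mathbb P_0$-probability. They all have mean one, so they converge in $L^1(\mathbb P_0)$. The pathwise energies are uniformly bounded and converge pointwise, so the expected energies also converge. A diagonal choice finishes the proof.
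\end{proof}

\begin{lemm}\label{le:hold}
Let $q$ be a product law with $I(q)<\infty$. There are product laws $q_n\to q$ weakly with $\limsup_nI(q_n)\le I(q)$ and $\limsup_n\int f\,dq_n\le\int f\,dq$ that have the following property. Under the silent control $u^{jj}=\frac12\nabla\log q_n^j(s^j)$, second moments stay bounded, and as $T\to\infty$,
\begin{align}
&\bar p_T\to q_n\ \text{weakly},\qquad\int f\,d\bar p_T\to\int f\,dq_n,\nonumber\\
&e_{jj}/T\to I(q_n^j)/4.\nonumber
\end{align}
For each $n$, this holds uniformly over initial laws with a given bound on the second moment.
\end{lemm}
\begin{proof}
Multiply each $\sqrt{q^j}$ by a smooth compactly supported cutoff $\chi(s^j/R)$, where $0\le\chi\le1$ and $\chi=1$ near zero, and normalize. As $R\to\infty$, the square roots converge in $H^1$. The bound for $f$ follows from $f+C\ge0$. Next, convolve each factor with a Gaussian of small variance $\epsilon$. This does not increase $I$, and the integral of $f$ converges as $\epsilon\to0$. A diagonal choice gives $q_n$.

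The gradient $\nabla\log q_n$ equals $-s/\epsilon$ plus a bounded smooth Lipschitz function. The controlled process is thus a nondegenerate diffusion with invariant law $q_n$. Its generator $\mathcal A$ satisfies $\mathcal AV\le-c_1V+c_2$ for $V=1+|s|^2$ and some $c_1,c_2>0$. By \cite[Theorem 6.1]{MT}, there are $c_3,c_4>0$ such that
\begin{align}
\Big|\E\varphi(s_t)-\int\varphi\,dq_n\Big|\le c_3\ee^{-c_4t}\,\E V(s_0)\nonumber
\end{align}
whenever $|\varphi|\le V$. Apply this to constant multiples of bounded functions, $V$, $f$, and $|u^{jj}|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{th:dec}}
The right-hand side of (\ref{eq:dec}) is continuous and nondecreasing in the energies. By Lemmas~\ref{le:compact} and \ref{le:simple}, we may assume that the control is simple.

\emph{Step 1: Splitting the noise.}
Realize the noises as
\begin{align}
\omega^j=B^j+\sum_iB^{ij},\nonumber
\end{align}
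where all terms are independent Wiener processes, independent of $s_0$. The processes $B^j$ and $B^{ij}$ have variances $\sigma_j$ and $\alpha_{ij}$ per coordinate and unit time. Put $Y_t^{ij}:=\int_0^tu_\tau^{ij}d\tau+B_t^{ij}$, so that
\begin{align}
s_t^j=s_0^j+B_t^j+\sum_iY_t^{ij}.\nonumber
\end{align}
Let $\cG_m$ be generated by $Y_t^{ij}$ for $i\ne j$ and $t\le t_m$. Let $O^j$ be the collection of increment paths of $Y^{jk}$, $k\ne j$, on $[t_m,t_{m+1}]$. Then $\cG_{m+1}$ is generated by $\cG_m$ and $O^1,\dots,O^N$.

\emph{Step 2: Conditional independence.}
We claim that the paths $s^j_{0:t_m}$ are independent given $\cG_m$. This holds for $m=0$. Assume it for $m$. Let $D^j$ consist of $s^j_{0:t_m}$ and the increment paths on $[t_m,t_{m+1}]$ of $B^j$ and of all $B^{jk}$, including $k=j$. The variables $D^j$ are independent given $\cG_m$, and $O^j$ is a function of $D^j$.

Conditioning independent variables on one function of each preserves their independence. Hence the $D^j$ are independent given $\cG_{m+1}$, and the conditional law of $D^j$ is its law given $(\cG_m,O^j)$. The path $s^j_{0:t_{m+1}}$ is a function of $D^j$ and of $\cG_{m+1}$-measurable variables. This proves the claim for $m+1$.

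\emph{Step 3: Entropy balance.}
Fix $m$ and $j$, and let $X:=s^j_{t_m}$. For $0\le\tau\le\delta$, define
\begin{align}
\xi_\tau^j:=X+(Y^{jj}_{t_{m+1}}-Y^{jj}_{t_m})+(B^j_{t_m+\tau}-B^j_{t_m}).\nonumber
\end{align}
This is a function of $D^j$. Let $q^j_{m,\tau}$ be its conditional law given $\cG_m$. Conditional entropies are averaged over the conditioning variables. Those in (\ref{eq:own})--(\ref{eq:out}) are finite by induction on $m$: second moments bound them above, and the inequalities themselves bound them below.

Write $\xi_0^j-X=\delta U_m^{jj}+\beta$. The variable $\beta$ is centered Gaussian with variance $\alpha_{jj}\delta$ per coordinate and is independent of $(X,U_m^{jj},\cG_m)$. Therefore $h(\xi_0^j|X,\cG_m)\ge h(\beta)$. Since entropy is at most the cross entropy against the density of $\beta$,
\begin{align}
h(X|\xi_0^j,\cG_m)\le h(\xi_0^j-X)\le h(\beta)+\frac{\delta\E|U_m^{jj}|^2}{2\alpha_{jj}}.\nonumber
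\end{align}
The symmetry of the conditional mutual information between $X$ and $\xi_0^j$ now gives
\begin{align}
h(\xi_0^j|\cG_m)\ge h(X|\cG_m)-\frac{\delta\E|U_m^{jj}|^2}{2\alpha_{jj}}.\label{eq:own}
\end{align}

The law $q^j_{m,\tau}$ is the convolution of $q^j_{m,0}$ with a Gaussian of variance $\sigma_j\tau$. Almost surely, $q^j_{m,0}$ has a finite second moment and is itself a Gaussian convolution. De Bruijn's identity \cite{Bar} gives
\begin{align}
h(\xi_\delta^j|\cG_m)=h(\xi_0^j|\cG_m)+\frac{\sigma_j}2\int_0^\delta\E I(q^j_{m,\tau})d\tau.\label{eq:heat}
\end{align}

The difference $s^j_{t_{m+1}}-\xi_\delta^j$ is $\cG_{m+1}$-measurable. By Step 2,
\begin{align}
h(s^j_{t_{m+1}}|\cG_{m+1})=h(\xi_\delta^j|\cG_m,O^j).\nonumber
\end{align}
The right-hand side is $h(\xi_\delta^j|\cG_m)$ minus the mutual information between $\xi_\delta^j$ and $O^j$ given $\cG_m$. This information is at most the mean relative entropy of the law of $O^j$ given $(\cG_m,\xi_\delta^j,s^j_{0:t_m})$ with respect to any fixed law. Under that conditioning, $O^j$ consists of independent Wiener paths with variances $\alpha_{jk}$ and constant drifts $U_m^{jk}$. Taking the driftless law as the reference, we obtain
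\begin{align}
h(s^j_{t_{m+1}}|\cG_{m+1})\ge h(\xi_\delta^j|\cG_m)-\sum_{k\ne j}\frac{\delta\E|U_m^{jk}|^2}{2\alpha_{jk}}.\label{eq:out}
\end{align}

\emph{Step 4: Summation.}
Add (\ref{eq:own})--(\ref{eq:out}) and sum over $m$. By (\ref{eq:sde}) and the Cauchy--Schwarz inequality, $\E|s_T^j|^2\le M_j$. The final conditional entropy is therefore at most $(d_j/2)\log(2\pi\ee M_j/d_j)$, and
\begin{align}
\sigma_j\sum_m\int_0^\delta\E I(q^j_{m,\tau})d\tau\le\sum_k\frac{e_{jk}}{\alpha_{jk}}+2L_j.\nonumber
\end{align}
Choose $(m,\tau)$ uniformly and independently of everything else, and put $q_\delta:=\bigotimes_jq^j_{m,\tau}$. This random product law satisfies (\ref{eq:dec}) for all $j$. By Step 2, its mean is the average over $(m,\tau)$ of the law of $\xi_\tau=(\xi_\tau^1,\dots,\xi_\tau^N)$.

A simple control remains simple when its grid is refined. Because it is bounded, $\E|\xi_\tau-s_{t_m+\tau}|^2=O(\delta)$ uniformly under refinement. Hence $\E q_\delta\to\bar p_T$ weakly as $\delta\to0$, and Lemma~\ref{le:compact} provides $q$.

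\subsection{Proof of Theorem \ref{th:hartree}}
Write $H=H(\kappa_1,\dots,\kappa_N)$, which is finite. Since $\E q=\bar p_T$, (\ref{eq:weighted}) gives
\begin{align}
J_T&\ge T\,\E\Big[\int f\,dq+\sum_j\kappa_jI(q^j)\Big]-2\sum_j\mu_jL_j\nonumber\\
&\ge TH-2\sum_j\mu_jL_j.\nonumber
\end{align}
Only controls with $J_T\le TH$ need to be considered. They have $\En\le(H+C)T$, so $M_j=O(T^2)$ and $L_j=O(\log T)$, uniformly in the control.

\subsection{Proof of Theorem \ref{th:compare}}
Theorem~\ref{th:hartree} with $\mu_j=1/(2S)$ gives $\lambda_{\rm DSC}\ge H(1/(4S))$. Applied to the network of self-links with $\mu_j=1/2$, it gives $\lambda_{\rm sil}\ge H(1/4)$. Lemma~\ref{le:hold} gives the reverse of the latter inequality. The inclusions among the control classes complete (\ref{eq:sandwich}).

In ML-POSC, put $b^j:=\sum_iu^{ij}$. The Cauchy--Schwarz inequality gives
\begin{align}
\sum_ir_{ij}|u^{ij}|^2\ge|b^j|^2/S,\nonumber
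\end{align}
with equality for $u^{ij}=b^j/(Sr_{ij})$. Thus ML-POSC is the memory-limited problem with the single block $s$ and the price $1/S$. Theorem~\ref{th:hartree} for this block with $\mu=1/(2S)$, together with Lemma~\ref{le:hold}, gives $\lambda_{\rm POSC}=G(1/(4S))$.

To prove (\ref{eq:noborrow}), fix $j$ and $0<\epsilon<1/2$. Take $\alpha_{jj}=1/2$, take $\alpha_{jk}=1-\epsilon$ for $k\ne j$, and give every other link the share $\epsilon/N$. These shares are allowed in Theorem~\ref{th:dec}, and $\sigma_j\ge1/2-\epsilon$. By (\ref{eq:fisher}), $I_j(\bar p_T)\le\E I(q^j)$. Letting $\epsilon\to0$ in (\ref{eq:dec}), we get
\begin{align}
\frac T4I_j(\bar p_T)\le e_{jj}+\frac12\sum_{k\ne j}e_{jk}+L_j.\nonumber
\end{align}
If all prices are at least $1/2$, summation over $j$ gives $TI(\bar p_T)/4\le\En+\sum_jL_j$. The argument of Appendix C then proves (\ref{eq:noborrow}).

Finally, replacing a law by the product of its marginals does not increase $I$. This follows from (\ref{eq:fisher}) by using test functions of $s^j$ alone, cut off in the other variables. If $f=\sum_jf_j$, the replacement also preserves $\int f\,dp$, so $G=H$.

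\subsection{Proof of Theorem \ref{th:power}}
Consider DSC controls with $T_n\to\infty$ and $\bar p_{T_n}\to p$. After passing to a subsequence, we may assume that $\En_n/T_n$ converges to its lower limit $a$, and that $a<\infty$. Inequality (\ref{eq:weighted}) with $\mu_j=1/(2S)$ gives random product laws with $\E q_n=\bar p_{T_n}$ and $\limsup_n\E I(q_n)\le4Sa$. Lemma~\ref{le:compact} yields $W(p)\le4Sa$.

Conversely, let $\E q=p$ and $\E I(q)<\infty$, and take independent copies $q_1,q_2,\dots$ of $q$. By the strong law of large numbers, almost surely
\begin{align}
\frac1K\sum_{l=1}^Kq_l\to p\ \text{weakly},\quad
\frac1K\sum_{l=1}^KI(q_l)\to\E I(q).\nonumber
\end{align}
Fix such a realization. For fixed $K$, approximate each $q_l$ as in Lemma~\ref{le:hold}, and run the corresponding silent controls in turn, each for time $T/K$. Let $T\to\infty$, then improve the approximations, and then let $K\to\infty$. A diagonal sequence shows $P_{\rm ML}(p)\le\E I(q)/4$, which proves (\ref{eq:power}). For a single block, $W=I$. The same two arguments with the price $1/S$ therefore give the formula for $P_{\rm POSC}$.

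For a product law with finite Fisher information, the Cauchy--Schwarz inequality gives $\|\nabla q^j\|_{L^1}\le I(q^j)^{1/2}$. Hence, for $i\ne j$,
\begin{align}
\|\nabla_i\nabla_jq\|_{L^1}=\|\nabla q^i\|_{L^1}\|\nabla q^j\|_{L^1}\le I(q)/2.\nonumber
\end{align}
If $\E q=p$ and $\E I(q)<\infty$, then $\E\nabla_i\nabla_jq$ exists in $L^1$. By Fubini's theorem, it equals $\nabla_i\nabla_jp$ as a distribution. Thus $\|\nabla_i\nabla_jp\|_{L^1}\le W(p)/2$, and (\ref{eq:power}) gives (\ref{eq:mixed}).

\subsection{Proof of Theorem \ref{th:lqg}}
The ground-state energy of the harmonic oscillator $-4\kappa\Delta+s^TQs$ is $G(\kappa)=2\sqrt\kappa\,\tr(Q^{1/2})$. A product law with mean $m$ and block covariances $\Sigma_j$ satisfies
\begin{align}
\int f\,dq=m^TQm+\sum_j\tr(Q_{jj}\Sigma_j).\nonumber
\end{align}
Translation does not change $I$, so we may take $m=0$. The minimization then separates into $N$ oscillators, and $H(\kappa)=2\sqrt\kappa\,\Lambda$. Theorem~\ref{th:compare} gives the bounds. Under the stated linear control, the limiting law is a centered product of Gaussians with covariances $Q_{jj}^{-1/2}/2$. Its state cost and its control cost are both $\Lambda/2$.

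\subsection{Proof of Theorem \ref{th:desync}}
We first show that every law $\nu$ on $\R$ satisfies
\begin{align}
I(\nu)\ge2\Big|\int\ee^{\ii x}d\nu\Big|^2.\label{eq:fourier}
\end{align}
Assume $I(\nu)<\infty$. Periodizing the density modulo $2\pi$ preserves the integral and, by the Cauchy--Schwarz inequality, does not increase the Fisher information. Let $c_l$ be the Fourier coefficients of the square root of the periodized density, normalized so that $\sum_l|c_l|^2=1$. Since $|c_{-l}|=|c_l|$,
\begin{align}
\Big|\int\ee^{\ii x}d\nu\Big|\le2\sum_{l\ge0}|c_l||c_{l+1}|\le2\Big(\sum_{l\ge1}|c_l|^2\Big)^{1/2}.\nonumber
\end{align}
Moreover, $I(\nu)\ge4\sum_ll^2|c_l|^2\ge8\sum_{l\ge1}|c_l|^2$. This proves (\ref{eq:fourier}).

Under a product law $q$, the variance of $Z_n$ is $1-n^{-1}\sum_{j\le n}|\int\ee^{\ii x}dq^j|^2$. Therefore
\begin{align}
{\rm Var}_q(Z_n)\ge1-\frac1{2n}\sum_{j\le n}I(q^j).\label{eq:var}
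\end{align}
For $\gamma\le N/(2S)$, this gives $H(1/(4S))\ge\gamma$. Under $u=0$, the blocks are independent and $|\E\ee^{\ii s_t^j}|\le\ee^{-t/2}$, so $\E|Z_N(s_t)|^2\to1$. Theorem~\ref{th:compare} now gives $\lambda_{\rm DSC}=\lambda_{\rm ML}=\gamma$.

For ML-POSC, put $F:=|Z_N|^2$, which satisfies $|\nabla F|^2\le4F$. For $\theta>0$, use the trial density proportional to $\exp(-\theta F-|s|^2/(2R))$ in $G$, and let $R\to\infty$. The contribution of the Gaussian factor to the Fisher information vanishes, and we obtain
\begin{align}
\lambda_{\rm POSC}\le\Big(\gamma+\frac{\theta^2}S\Big)
\frac{\langle F\ee^{-\theta F}\rangle}{\langle\ee^{-\theta F}\rangle},\nonumber
\end{align}
where $\langle\cdot\rangle$ is the average over independent uniform phases. The quotient is $1-\theta\langle(F-1)^2\rangle+O(\theta^2)$, and $F$ is nonconstant for $N\ge2$. A small $\theta$ gives $\lambda_{\rm POSC}<\gamma$.

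As $N\to\infty$, the central limit theorem shows that $F$ converges in distribution to an exponential variable with mean one. For fixed $\theta$, the quotient thus tends to $1/(1+\theta)$. When $\gamma=N/(2S)$, the prefactor equals $\gamma(1+2\theta^2/N)$. Hence the upper limit of $\lambda_{\rm POSC}/\gamma$ is at most $1/(1+\theta)$, uniformly in the network. Let $\theta\to\infty$.

\subsection{Proof of Theorem \ref{th:sharp}}
Identify the hub memory $s^N$ with $z\in\mathbb C$. Set
\begin{align}
g:=\frac k{2(1+k^2)},\qquad f:=2n\kappa\left(|gz-Z_n|^2-1\right).\nonumber
\end{align}
Under a product law, $z$ and $Z_n$ are independent. By (\ref{eq:var}),
\begin{align}
\int f\,dq\ge2n\kappa\left({\rm Var}_q(Z_n)-1\right)\ge-\kappa\sum_{j\le n}I(q^j).\nonumber
\end{align}
Thus $H(\kappa,\dots,\kappa,\kappa_N)\ge0$.

Consider the ML-DSC control
\begin{align}
u^{jN}=\frac k{\sqrt n}\ee^{\ii s^j}\quad(j\le n),\qquad u^{NN}=-\frac z2,\nonumber
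\end{align}
with all other inputs equal to zero. The senders are independent Brownian motions, so $Z_n$ has drift $-Z_n/2$ and $\E|Z_n|^2\to1$. Put $a:=\E\,{\rm Re}(z\bar Z_n)$ and $b:=\E|z|^2$. It\^o's formula gives
\begin{align}
\dot a=-a+k\E|Z_n|^2,\qquad\dot b=-b+2ka+2.\nonumber
\end{align}
Hence $a\to k$ and $b\to2(1+k^2)$, and
\begin{align}
\E|gz-Z_n|^2-1\to-\frac{k^2}{2(1+k^2)}.\nonumber
\end{align}
The senders together spend the power $k^2$, and the hub spends $rb/4$. The long-run cost is therefore
\begin{align}
k^2+\frac{r(1+k^2)}2-\frac{n\kappa k^2}{1+k^2},\nonumber
\end{align}
which is negative by (\ref{eq:sharp}).

\begin{thebibliography}{99}
\bibitem{Wit} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, 1968.
\bibitem{TK} T.~Tottori and T.~J. Kobayashi, ``Mean-field control approach to decentralized stochastic control with finite-dimensional memories,'' arXiv:2209.05067, 2022.
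\bibitem{TK2} T.~Tottori and T.~J. Kobayashi, ``Memory-limited partially observable stochastic control and its mean-field control approach,'' arXiv:2203.10682, 2022.
\bibitem{LMY} D.~Lacker, S.~Mukherjee, and L.~C. Yeung, ``Mean field approximations via log-concavity,'' arXiv:2206.01260, 2022.
\bibitem{JL} J.~Jackson and D.~Lacker, ``Approximately optimal distributed stochastic controls beyond the mean field setting,'' arXiv:2301.02901, 2023.
\bibitem{GS} P.~Grover and A.~Sahai, ``Implicit and explicit communication in decentralized control,'' arXiv:1010.4854, 2010.
\bibitem{PS} S.~Y. Park and A.~Sahai, ``An approximate solution to the decentralized two-controller infinite-horizon scalar LQG problem: Part II, slow dynamics,'' arXiv:1308.5042, 2013.
\bibitem{Hol} C.~J. Holland, ``A new energy characterization of the smallest eigenvalue of the Schr\"odinger equation,'' \emph{Comm. Pure Appl. Math.}, vol.~30, 1977.
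\bibitem{BR} V.~I. Bogachev and M.~R\"ockner, ``Regularity of invariant measures on finite and infinite dimensional spaces and applications,'' \emph{J. Funct. Anal.}, vol.~133, 1995.
\bibitem{KN} E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{NMT} A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control with partial history sharing: A common information approach,'' \emph{IEEE Trans. Automat. Control}, vol.~58, 2013.
\bibitem{KTM} D.~Kafri, J.~M. Taylor, and G.~J. Milburn, ``A classical channel model for gravitational decoherence,'' \emph{New J. Phys.}, vol.~16, 2014.
\bibitem{Eld} R.~Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Related Fields}, vol.~176, 2020.
\bibitem{AJM} A.~E. Allahverdyan, D.~Janzing, and G.~Mahler, ``Thermodynamic efficiency of information and heat flow,'' arXiv:0907.3320, 2009.
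\bibitem{Wyn} A.~D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inform. Theory}, vol.~21, 1975.
\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed. Springer, 2001.
\bibitem{MT} S.~P. Meyn and R.~L. Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Adv. Appl. Probab.}, vol.~25, 1993.
\bibitem{Bar} A.~R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol.~14, 1986.
\end{thebibliography}

\end{document}
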